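\documentclass[amsmath,amssymb,aps,pra,onecolumn]{revtex4-2}
\usepackage{amsthm,dsfont,booktabs,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\Id}{\mathds{1}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\dd}{\mathfrak{d}}

\begin{document}

\title{Learning non-Markovian noise in many-body quantum simulators\\ with near-optimal sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The noise that a Gaussian environment induces on an $N$-qubit simulator is determined by its memory kernels. The best known protocol learns their first $M$ derivatives to precision $\epsilon$ from $\widetilde O(e^{O(M^2\log M)}\epsilon^{-2}\log N)$ samples. We reduce the dependence on $M$ to $M^{(2+o(1))M}$ with the same resources: product states, one layer of single-qubit Clifford gates, Pauli measurements and constant evolution time. We prove that this dependence is optimal, including the constant $2$. The protocol needs neither geometric locality, nor finite memory, nor prior knowledge of the Pauli strings that appear in the model. We also learn the kernels as functions of time, without a parametric ansatz. For finite memory, and with additional single-qubit gates, $\widetilde O(T\epsilon^{-2}\log N)$ samples determine all kernels on an arbitrary interval $[0,T]$.
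\end{abstract}

\maketitle

\section{Introduction}

A noise model for a large quantum simulator is useful only if it can be learned at a cost that grows slowly with the number of qubits. For Markovian dynamics this problem is now well understood. Local Hamiltonians and Lindbladians can be learned from short evolutions with logarithmically many samples \cite{haah,franca}. The interaction graph need not be known, and nearly matching lower bounds are available \cite{bakshi,arad,lewis}.

Much less is known when the environment has memory. Process tensor tomography \cite{white} is general, but its cost is exponential in the system size. Noise spectroscopy reconstructs spectra from pulse sequences applied to probe qubits \cite{alvarez,pazsilva}, and correlation spectroscopy samples correlation functions with two separated interrogation windows \cite{laraoui,wang,jin}. These methods are usually analyzed for a few probes or for pure dephasing.

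For interacting lattice models, Monta\~n\`a-L\'opez, Elben, Choi and Trivedi \cite{mect} gave a protocol that learns the Hamiltonian and the first $M$ derivatives at $t=0$ of all memory kernels. For precision $\epsilon$ and failure probability $\delta$, their Proposition 1 uses
\begin{equation}\label{eq:old}
\widetilde O\Big(e^{O(M^2\log M)}\,\epsilon^{-2}\log(N/\delta)\Big)
\end{equation}
samples, where powers of $\log(1/\epsilon)$ are suppressed. We quote the revised version of that work, and we know of no better bound. The revision also treats long-time estimation for kernels made of a bounded number of pseudomodes. Among the questions raised in the first version are whether one can learn kernels that are not determined by a few derivatives, and whether the Pauli strings have to be known in advance.

In this paper we determine the optimal dependence on $M$ and answer both questions. A random Pauli layer in the middle of the evolution isolates each kernel separately, so that no local tomography is needed. The nonlinear recursion that recovers the Taylor coefficients then turns out to amplify errors by only $e^{O(M)}$. What remains is a factor $(M!)^2$ from converting Taylor coefficients to derivatives, together with logarithmic factors from interpolation, and we show that both are essentially unavoidable. To reach long time lags, we pause the system by random decoupling and prove an error bound that is independent of $N$.

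Section~\ref{sec:model} fixes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:strategy} describes the experiment and the reconstruction, and Section~\ref{sec:samples} counts the samples. The appendices contain the series expansion, the analysis of the pause and the lower bounds.

\section{Describing the noise}\label{sec:model}

\subsection{Model}

We use the model of Ref.~\cite{mect}. In the interaction picture of the environment, $N$ qubits evolve under
\begin{equation}
H(t)=\sum_{a\in\mathcal P}P_a\otimes\big(\lambda_a+A_a(t)\big),
\end{equation}
with propagator $U(t,t')$. The $P_a$ are distinct non-identity Pauli strings, the $\lambda_a$ are real and the $A_a(t)$ are Hermitian. Either $\lambda_a$ or $A_a$ may vanish. Each run of an experiment, or \emph{sample}, starts with a fresh environment in a centered stationary Gaussian state $\gamma_E$. All its correlation functions follow by Wick's theorem from the continuous kernels
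\begin{equation}
K_{ab}(t)=\tr[\gamma_EA_a(t)A_b(0)]=K_{ba}(-t)^* .
\end{equation}
For strings outside $\mathcal P$ we set $\lambda_a=0$ and $K_{ab}=K_{ba}=0$. As in Ref.~\cite{mect}, preparations, gates and measurements are ideal and instantaneous.

Each result uses some of the following assumptions, in which $k,\dd,s,g\ge1$ are known constants.
\begin{itemize}
\item[(A1)] \emph{Bounded degree.} Each $P_a$ has weight at most $k$, and each qubit lies in the support of at most $\dd$ of them. For each $a$, at most $s$ kernels $K_{ab}$ are not identically zero.
\item[(A2)] \emph{Analyticity.} $|\lambda_a|\le g$, and $|K_{ab}^{(m)}(t)|\le m!\,g^{m+2}$ for all $m\ge0$ and $t\ge0$.
\item[(A2$'$)] \emph{Bounded frequencies.} $|\lambda_a|\le g$, and $|K_{ab}^{(m)}(t)|\le g^{m+2}$ for all $m\ge0$ and $t\ge0$.
\item[(A3)] \emph{Finite memory.} $\sum_b\int_{-\infty}^{\infty}|K_{ab}(t)|\,dt\le g$ for every $a$.
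\end{itemize}
Derivatives at $0$ are taken from the right. Condition (A2$'$) implies (A2). It holds for pseudomode kernels \cite{tamascelli}, which equal $\sum_lc_le^{z_lt}$ for $t\ge0$ with $\operatorname{Re}z_l\le0$, whenever $\sum_l|c_l|\le g^2$ and $|z_l|\le g$. The number of modes is arbitrary.

Ref.~\cite{mect} assumes (A1), (A3), geometric locality and analyticity at $0$, and its error analysis takes the $\lambda_a$ and $K_{ab}^{(m)}(0)$ to be bounded by constants. Our Proposition~\ref{prop:main} uses only part of (A2): the bounds on $\lambda_a$ and $K^{(m)}_{ab}(0)$, and the fact that $K_{ab}$ equals its Taylor series on $[0,1/(2g)]$.

\subsection{The learning problem}

The learner receives a list of candidate strings of weight at most $k$ that contains $\mathcal P$, and a list of ordered candidate pairs that contains every pair with $K_{ab}\not\equiv0$. Let $\mathcal N$ be the total length of the lists. If the structure is known, as in Ref.~\cite{mect}, then $\mathcal N=O(N)$. If nothing is known, we list all strings and all pairs, and $\mathcal N=O(N^{2k})$.

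A protocol \emph{learns} a family of quantities if, with probability at least $1-\delta$, it estimates all of them within $\epsilon$, for all candidates at once. We take $0<\epsilon,\delta\le1/4$. The constants $C$, and those implicit in $O(\cdot)$, depend only on $k,\dd,s,g$.

\section{Results}\label{sec:results}

\subsection{Kernel derivatives}

Throughout, we write
\begin{equation}
\ell=\log(M+2)+\frac{\log(1/\epsilon)}{M+2}.
\end{equation}

\begin{prop}\label{prop:main}
Assume (A1) and (A2). For every $M\ge0$, a nonadaptive protocol learns all $\lambda_a$ and all $K_{ab}^{(m)}(0)$ with $0\le m\le M$ from
\begin{equation}\label{eq:main}
N_S\le (M!)^2\,(C\ell)^{4M+8}\,\frac{\log(N/\delta)}{\epsilon^2}
\end{equation}
samples. Each run prepares a product state, evolves for time $O(1)$ with one intermediate layer of single-qubit Clifford gates, and ends with single-qubit Pauli measurements. The postprocessing takes $O((N+\mathcal N)N_S)$ arithmetic operations.
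\end{prop}

At fixed $M$, Eq.~\eqref{eq:main} is $\widetilde O(\epsilon^{-2}\log(N/\delta))$, like Eq.~\eqref{eq:old}. At fixed $\epsilon$, its dependence on $M$ is $M^{(2+o(1))M}$ instead of $e^{O(M^2\log M)}$.

The following lower bounds apply to every protocol with $N_S$ runs of duration at most $T$. The protocol may know the structure. It may use ancillas, arbitrary adaptive control and measurements, and a quantum memory between runs.

\begin{prop}\label{prop:lower}
There are absolute constants $c,\epsilon_0>0$ such that the following holds for $g\ge3$, $M\ge3$ and $T\ge1$.
\begin{itemize}
\item[(a)] If $\epsilon\le\epsilon_0$, then learning all $K^{(M)}_{ab}(0)$ for every model satisfying (A1), (A2) and (A3) requires
\[
N_S\,T\ge c^M(M!)^2\,\ell^{\,4M-16}\,\frac{\log(N/\delta)}{\epsilon^2}.
\]
\item[(b)] If $\epsilon\le1/18$ and $T\le M$, then learning them for every model satisfying (A1), (A2$'$) and (A3) requires
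\[
N_S\ge c^M\Big(\frac MT\Big)^{2M}\frac{\log(N/\delta)}{\epsilon^2}.
\]
\end{itemize}
\end{prop}

By part (a), Proposition~\ref{prop:main} is optimal among constant-time protocols up to a factor $C^M\ell^{24}$, jointly in $M$, $\epsilon$, $N$ and $\delta$. Longer runs cannot reduce the total time $N_ST$ by more than this factor. By part (b), the growth $M^{(2+o(1))M}$ is necessary at constant time even for bounded frequencies.

\subsection{Kernels as functions of time}

The kernels themselves are much cheaper to learn than their high derivatives.

\begin{prop}\label{prop:function}
Assume (A1) and let $T\ge1$. Product states, single-qubit Clifford gates and final Pauli measurements suffice for the following tasks.
\begin{itemize}
\item[(a)] Under (A2$'$), for fixed $T$ and $\epsilon\to0$, all kernels can be learned uniformly on $[0,T]$ from $\epsilon^{-2-o(1)}\log(N/\delta)$ samples. Each run has one gate layer and duration $O(1)$.
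\item[(b)] Under (A2) and (A3), for any $t\ge0$, all values $K_{ab}(t)$ can be learned from
\[
O\big(\epsilon^{-2}\log^8(1/\epsilon)\log(N/\delta)\big)
\]
samples, a number independent of $t$. Each run has duration at most $t+1$ and $O(1+t^2\epsilon^{-1}\log^4(1/\epsilon))$ gate layers.
\item[(c)] Under (A2) and (A3), all kernels can be learned uniformly on $[0,T]$ from
\[
O\big(T\epsilon^{-2}\log^{10}(1/\epsilon)\log(NT/\delta)\big)
\]
samples. Each run has duration at most $T+1$ and $O(T^2\epsilon^{-1}\log^5(1/\epsilon))$ gate layers.
\end{itemize}
\end{prop}

Part (a) uses $M=\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ derivatives. At that order, Eq.~\eqref{eq:old} is superpolynomial in $1/\epsilon$. Part (b) also shows that the tradeoff between duration and samples in Proposition~\ref{prop:lower}(b) is tight up to $e^{O(M)}$ at fixed $\epsilon$.

\begin{prop}\label{prop:tradeoff}
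Assume (A1), (A2$'$) and (A3), and let $1\le T\le M$. With the operations of Proposition~\ref{prop:function} and runs of duration at most $T+1$, all $K_{ab}^{(m)}(0)$ with $m\le M$ can be learned from
\[
N_S\le\Big(\frac MT\Big)^{2M}\Big[C\Big(1+\frac{\log(1/\epsilon)}{M}\Big)\Big]^{4M+10}\frac{\log(N/\delta)}{\epsilon^2}
\]
samples.
\end{prop}

For $T=M$ the dependence on $M$ drops to $e^{O(M)}$. This last protocol uses a number of gate layers that is at least exponential in $M$.

\section{Measurement strategy}\label{sec:strategy}

\subsection{The experiment}

Let $G_0$ be the $N$-fold tensor power of a Clifford gate that permutes $\sigma^x,\sigma^y,\sigma^z$ cyclically. A run is specified by a probe time $u$, a lag $t\ge0$ and a choice $G\in\{\Id,G_0\}$.
\begin{enumerate}
\item Prepare each qubit in a uniformly random Pauli eigenstate. Call the product state $\phi$.
\item Evolve with $U_1=U(u/2,0)$.
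\item Apply $W=GR$, where $R$ is a uniformly random Pauli string.
\item Pause for a time $t$.
\item Evolve with $U_2=U(t+u,t+u/2)$.
\item Measure each qubit in a uniformly random Pauli basis. Call the observed product state $\phi'$.
\end{enumerate}
An ideal pause is the identity on system and environment in the interaction picture. Section~\ref{sec:pause} explains how to approximate it. Propositions~\ref{prop:main} and \ref{prop:function}(a) use only $t=0$ and have no pause.

Let $P_I,Q,P_O$ be Pauli strings of weights at most $k+2$, where $P_I$ and $P_O$ may carry a sign. Write $|P|$ for the weight, and set $\chi(R,Q)=1$ if $R$ and $Q$ commute and $\chi(R,Q)=-1$ otherwise. From each run we compute
\begin{equation}
Z=3^{|P_I|}\langle\phi|P_I|\phi\rangle\;\chi(R,Q)\;3^{|P_O|}\langle\phi'|P_O|\phi'\rangle,\qquad |Z|\le9^{k+2}.
\end{equation}
The outer factors are the usual shadow estimators \cite{hkp,franca}. The last one is unbiased for the expectation of $P_O$, and $\mathbb E\big[3^{|P_I|}\langle\phi|P_I|\phi\rangle\,|\phi\rangle\langle\phi|\big]=P_I/2^N$. The middle factor is the character projection familiar from randomized benchmarking \cite{helsen}. For every Pauli string $P$,
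\[
\Pi_Q(P):=\mathbb E_R[\chi(R,Q)RPR]=\delta_{P,Q}\,P .
\]
With an ideal pause, the mean of $Z$ is therefore the real \emph{signal}
\begin{equation}\label{eq:signal}
B(u)=2^{-N}\tr\big[(P_I\otimes\gamma_E)\,U_1^\dagger\,\mathcal M(U_2^\dagger P_OU_2)\,U_1\big],\qquad \mathcal M(X)=\Pi_Q(G^\dagger XG).
\end{equation}
The strings $P_I,Q,P_O$ enter only in postprocessing, so the same runs serve all candidates.

\subsection{Isolating $\lambda_a$ and $K_{ab}$}

For a pair $(a,b)$, take $G=\Id$ if $a\ne b$ and $G=G_0$ if $a=b$. Then $\tilde P_a=G^\dagger P_aG$ and $P_b$ are distinct non-identity strings, so the homomorphism $Q\mapsto(\chi(Q,\tilde P_a),\chi(Q,P_b))$ is onto $\{\pm1\}^2$. Single-qubit Paulis generate all strings, and hence the images of two of them generate $\{\pm1\}^2$. Every pair of signs is thus attained by some $Q$ of weight at most $2$.

We always choose such a $Q$ anticommuting with $\tilde P_a$, and we set $P_O=G(iQ\tilde P_a)G^\dagger$. This gives
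\begin{equation}\label{eq:PO}
G^\dagger\, i[P_a,P_O]\,G=2Q .
\end{equation}
The remaining choices define three signals:
\begin{center}
\begin{tabular}{llll}
\toprule
Signal\quad & $G$ & Further condition on $Q$\quad & $P_I$\\
\midrule
$B_a$ & $\Id$ & none & $Q$\\
$B_{ab}^{\rm Re}$ & as above\quad & anticommutes with $P_b$ & $iP_bQ$\\
$B_{ab}^{\rm Im}$ & as above & commutes with $P_b$ & $P_bQ$\\
\bottomrule
\end{tabular}
\end{center}
Put $B_{ab}=B_{ab}^{\rm Re}+iB_{ab}^{\rm Im}$. We write $[u^q]h$ for the coefficient of $u^q$ in a power series $h$, and define
\begin{equation}
\Gamma=6\dd(k+2)+s,\qquad r=\frac1{4\Gamma g},\qquad \|h\|_r=\sum_{q\ge0}\big|[u^q]h\big|\,r^q .
\end{equation}
The next lemma is proved in Appendix~\ref{app:series}.

\begin{lemma}\label{lem:signal}
Assume (A1) and (A2). For every $t\ge0$, each of the three real signals is given on $[0,r]$ by a power series with $\|B\|_r\le1$. Moreover $[u]B_a=\lambda_a$, and
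\begin{equation}\label{eq:second}
B_{ab}(u)=4\int_{u/2}^{u}\!dt_1\int_0^{u/2}\!dt_2\,\big[\lambda_a\lambda_b+K_{ab}(t+t_1-t_2)\big]+\sum_{n\ge3}B_{ab}^{[n]}(u),
\end{equation}
where the Dyson term $B_{ab}^{[n]}$ of order $n$ is divisible by $u^n$. In particular,
\begin{equation}\label{eq:lag}
[u^2]B_{ab}=\lambda_a\lambda_b+K_{ab}(t).
\end{equation}
\end{lemma}

No other kernel appears at second order. The conflicting pairs that Ref.~\cite{mect} resolves by enlarging the tomography region are removed here by $\Pi_Q$.

\subsection{Learning the kernel derivatives}\label{sec:recursion}

Set $t=0$ and $x_{ab,m}=K_{ab}^{(m)}(0)/m!$. Integrating $(t_1-t_2)^m$ in Eq.~\eqref{eq:second} gives
\begin{equation}\label{eq:triangular}
y_{ab,m}:=[u^{m+2}]B_{ab}=w_mx_{ab,m}+f_{ab,m}(\lambda,x),\qquad
w_m=\frac{4(1-2^{-m-1})}{(m+1)(m+2)}\ge\frac2{(m+1)(m+2)}.
\end{equation}
Here $f_{ab,0}=\lambda_a\lambda_b$. For $m\ge1$, the offset $f_{ab,m}$ is an explicit polynomial in the $\lambda$'s, the $x$'s of order less than $m$, and their conjugates. This triangular structure was observed in Ref.~\cite{mect}. Our improvement rests on the following fact: an error made at order $j$ affects order $m$ with a weight that is exponential in $m-j$ alone.

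Call $(\hat\lambda,\hat x)$ \emph{admissible} if $|\hat\lambda_a|\le g$ and $|\hat x_{ab,j}|\le g^{j+2}$, with $\hat\lambda_a=0$ for $a\notin\mathcal P$ and $\hat x_{ab,j}=0$ whenever $K_{ab}\equiv0$. Define
\[
e_{-1}=\max_a|\hat\lambda_a-\lambda_a|,\qquad e_j=w_j\max_{a,b}|\hat x_{ab,j}-x_{ab,j}|\quad(j\ge0).
\]

\begin{lemma}\label{lem:stable}
Let $D=26r^{-3}$. For every admissible estimate, every candidate pair and every $m\ge0$,
\[
|f_{ab,m}(\hat\lambda,\hat x)-f_{ab,m}(\lambda,x)|\le\sum_{j=-1}^{m-1}D^{m-j}e_j .
\]
The value $f_{ab,m}(\hat\lambda,\hat x)$ can be computed in $C^{m+1}m!$ operations without knowing $\mathcal P$.
\end{lemma}

The proof is in Appendix~\ref{app:series}. Now suppose that we have estimates of all $[u]B_a$, and estimates $\hat y_{ab,m}$ for $m\le M$, each with error at most $\eta$. Put $\eta_m=(4D)^{m+1}\eta$. We reconstruct the parameters with a threshold at each order, as is done in Markovian structure learning \cite{bakshi,arad,lewis}.
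\begin{enumerate}
\item Set $\hat\lambda_a=0$ if the estimate of $[u]B_a$ has modulus at most $\eta$. Otherwise let $\hat\lambda_a$ be its projection onto $[-g,g]$.
\item For $m=0,\dots,M$, compute $z_{ab,m}=\hat y_{ab,m}-f_{ab,m}(\hat\lambda,\hat x)$. Set $\hat x_{ab,m}=0$ if $|z_{ab,m}|\le\eta_m$. Otherwise let $\hat x_{ab,m}$ be the projection of $z_{ab,m}/w_m$ onto the disc of radius $g^{m+2}$.
\end{enumerate}
We claim that the estimate stays admissible and that $e_m\le2\eta_m$. This is clear for $m=-1$. If it holds below order $m$, then Lemma~\ref{lem:stable} gives
\[
|z_{ab,m}-w_mx_{ab,m}|\le\eta+2D^{m+1}\eta\sum_{i=0}^m4^i\le\eta+\tfrac23\eta_m\le\eta_m .
\]
A vanishing coefficient is therefore estimated as zero, which preserves admissibility. A coefficient that is estimated as zero satisfies $w_m|x_{ab,m}|\le2\eta_m$. In the other case, the projection does not increase the error. This proves the claim, and consequently
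\begin{equation}\label{eq:error}
|\hat\lambda_a-\lambda_a|\le2\eta,\qquad |\hat x_{ab,m}-x_{ab,m}|\le(m+1)(m+2)(4D)^{m+1}\eta .
\end{equation}

\subsection{Pausing the system}\label{sec:pause}

Equation~\eqref{eq:lag} gives $K_{ab}(t)$ directly, in the manner of correlation spectroscopy \cite{laraoui,wang}. The couplings cannot be switched off, so we implement the pause by random decoupling \cite{viola}, which was also used for Hamiltonian learning in Ref.~\cite{huang}. Divide the pause into $J$ equal slots. For slot $j$, draw an independent uniformly random Pauli string $R_j$, and apply it at both ends of the slot. Appendix~\ref{app:pause} proves the following bound, which does not depend on $N$ although $H(t)$ is extensive and unbounded.

\begin{lemma}\label{lem:pause}
Assume (A1), (A3), $|\lambda_a|\le g$ and $|K_{ab}|\le g^2$. For $u\le r$, the experiment with the decoupled pause satisfies $|\mathbb EZ-B(u)|\le8\Gamma^2g^2t^2/J$.
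\end{lemma}

\section{Sample complexity analysis}\label{sec:samples}

We extract Taylor coefficients by polynomial interpolation, following Ref.~\cite{franca}, at the Chebyshev--Lobatto nodes used for first derivatives in Ref.~\cite{arad}. Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. Its classical expansion about $1$ is
\[
\mathsf T_d(1+2z)=\sum_{q=0}^d\beta_{d,q}z^q,\qquad \beta_{d,q}=\frac{d}{d+q}\binom{d+q}{2q}4^q .
\]
The inequalities $(n/p)^p\le\binom np\le(en/p)^p$ and $\mathsf T_d(3)\le6^d$ give, for $1\le q\le d$,
\begin{equation}\label{eq:beta}
\tfrac12(d/q)^{2q}\le\beta_{d,q}\le\min\{(2ed/q)^{2q},\,6^d\}.
\end{equation}

For $\tau>0$, take the nodes $u_j=\tau\sin^2(\pi j/2d)$ with $0\le j\le d$. Let $L_j$ be their Lagrange basis polynomials and put $\omega_j=[u^q]L_j$. Since all nodes are nonnegative, $(-1)^{q+j}\omega_j\ge0$. Also $\sum_j(-1)^jL_j(u)=\mathsf T_d(1-2u/\tau)$, because the two sides agree at the nodes. Hence, for every polynomial $p$ of degree at most $d$,
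\begin{equation}\label{eq:weights}
[u^q]p=\sum_j\omega_jp(u_j),\qquad \Lambda:=\sum_j|\omega_j|=\beta_{d,q}\tau^{-q}.
\end{equation}

\begin{lemma}\label{lem:fit}
Let $\tau=r/16$, $0<\eta<1$, $q\ge1$ and $d\ge\log_2(8\tau^{-q}/\eta)$. With probability at least $1-\delta$, $O(\Lambda^2\eta^{-2}\log(N/\delta))$ runs with $u\le\tau$ determine all $[u^q]B_a$ and $[u^q]B_{ab}$ within $\eta$. This remains true if each $Z$ has a bias of at most $\eta/(8\Lambda)$.
\end{lemma}

\begin{proof}
For each choice of $G$, draw the node $u_j$ with probability $|\omega_j|/\Lambda$ and average $\Lambda\operatorname{sgn}(\omega_j)Z$ over the runs. The mean is $\sum_j\omega_jB(u_j)$, up to a bias of $\eta/8$. By Lemma~\ref{lem:signal}, $B$ differs from its Taylor polynomial of degree $d$ by at most $16^{-d}$ on $[0,\tau]$. So this sum differs from $[u^q]B$ by at most $\Lambda16^{-d}\le\tau^{-q}2^{-d}\le\eta/8$. Hoeffding's inequality and a union bound over the $O(N^{2k})$ real signals bound all statistical errors by $\eta/4$. Each real coefficient then has error at most $\eta/2$.
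\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Apply Lemma~\ref{lem:fit} with $t=0$ for $q=1,\dots,M+2$. Use failure probability $\delta/(M+2)$ and the common degree $d=\lceil\log_2(8\tau^{-M-2}/\eta)\rceil$. The bound $(2ed/q)^{2q}$ increases with $q$ for $q\le d$. After absorbing polynomial factors in $M$ into the constant, the total number of runs is at most
\begin{equation}\label{eq:count}
\Big[C\Big(1+\frac{\log(1/\eta)}{M+2}\Big)\Big]^{4M+8}\frac{\log(N/\delta)}{\eta^2}.
\end{equation}
Choose $\eta=\epsilon/[(M+2)!\,(4D)^{M+1}]$, and output $\hat\lambda_a$ and $m!\,\hat x_{ab,m}$. By Eq.~\eqref{eq:error}, all errors are at most $\epsilon$. Since $\log(1/\eta)=O((M+2)\ell)$, Eq.~\eqref{eq:count} gives Eq.~\eqref{eq:main}. Forming the averages takes $O((N+\mathcal N)N_S)$ operations, and computing the offsets takes $\mathcal NC^{M+1}M!$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:function}]
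(a) Take $M=\lceil2\log(1/\epsilon)/\log\log(1/\epsilon)\rceil$. By (A2$'$), the Taylor remainder of $K_{ab}$ on $[0,T]$ is at most $g^2(gT)^{M+1}/(M+1)!=\epsilon^{2-o(1)}$. Take
\[
\eta=\frac{\epsilon}{2(M+2)^3(4DT)^{M+1}}=\epsilon^{1+o(1)} .
\]
By Eq.~\eqref{eq:error}, $\sum_{m\le M}\hat x_{ab,m}t^m$ is within $\epsilon/2$ of the Taylor polynomial on $[0,T]$. The first factor in Eq.~\eqref{eq:count} is $[O(\log\log(1/\epsilon))]^{4M+8}=\epsilon^{-o(1)}$.

(b) Use Lemma~\ref{lem:fit} with $q=1,2$ and $\eta=\epsilon/(1+2g)$. Then $d=O(\log(1/\epsilon))$ and $\Lambda=O(d^4)$. By Lemma~\ref{lem:pause}, $J=\lceil64\Gamma^2g^2t^2\Lambda/\eta\rceil$ slots keep the bias within the allowed range. Project $\hat\lambda_a$ onto $[-g,g]$ and subtract $\hat\lambda_a\hat\lambda_b$ in Eq.~\eqref{eq:lag}. The error is at most $(1+2g)\eta=\epsilon$.

(c) Divide $[0,T]$ into $\lceil2gT\rceil$ equal intervals. On each of them, (A2) places $K_{ab}$ within $g^22^{-d}$ of a polynomial of degree $d$. Interpolation at the $d+1$ Chebyshev--Lobatto nodes has norm at most $1+\frac2\pi\log(d+1)$ with respect to the supremum norm \cite[Theorem 15.2]{trefethen}. It therefore suffices to take $d=O(\log(1/\epsilon))$ and to apply (b) at the $O(Td)$ nodes, with precision $\Theta(\epsilon/\log d)$ and failure probability $\Theta(\delta/(Td))$.
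\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tradeoff}]
We apply Eq.~\eqref{eq:weights} to $K_{ab}$ itself, with $\tau=T$ and $d=\lceil C_0(M+\log(1/\epsilon))\rceil$ for a large constant $C_0$. By Eq.~\eqref{eq:beta}, for all $m\le M$,
\[
m!\,\beta_{d,m}T^{-m}\le\Lambda_*:=\Big(\frac{4e^2d^2}{MT}\Big)^M .
\]
The Taylor remainder of degree $d$ on $[0,T]$ is at most $g^2(egT/d)^d$. Its effect on each derivative is at most
\[
\Lambda_*g^2\Big(\frac{egT}d\Big)^d=g^2\Big(\frac{4e^3gd}{M}\Big)^M\Big(\frac{egT}d\Big)^{d-M}\le g^2(4e^4g)^d\Big(\frac{eg}{C_0}\Big)^{d/2}\le\frac\epsilon2 .
\]
Estimate $K_{ab}$ at the $d+1$ nodes within $\epsilon/(2\Lambda_*)$ by Proposition~\ref{prop:function}(b). Since $\log(\Lambda_*/\epsilon)=O(d\log d)$, this takes $O(d^{10}\Lambda_*^2\epsilon^{-2}\log(N/\delta))$ samples, which is the stated bound.
\end{proof}

\section{Conclusion and outlook}

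Learning $M$ derivatives of the memory kernels from constant-time experiments has an optimal sample cost of $M^{(2+o(1))M}$ at fixed precision. One layer of single-qubit gates attains it, on any interaction graph of bounded degree and without knowledge of that graph. The kernels as functions of time can be learned at nearly the standard quantum limit, with a logarithmic dependence on the system size.

Several questions remain. Our upper and lower bounds differ by a factor $C^M\ell^{24}$. The hard instances have a cusp at $t=0$, as lossy pseudomodes do, so kernels that are smooth across $t=0$ may be easier. The number of gates in the pause grows as $t^2/\epsilon$ up to logarithms, and we have not tried to minimize it. Finally, gate errors lie outside the model, and they would matter most for the protocols with a pause.

\begin{thebibliography}{99}
\bibitem{haah} J. Haah, R. Kothari, and E. Tang, Nat. Phys. \textbf{20}, 1027 (2024).
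\bibitem{franca} D. Stilck Fran\c{c}a, L. A. Markovich, V. V. Dobrovitski, A. H. Werner, and J. Borregaard, Nat. Commun. \textbf{15}, 311 (2024).
\bibitem{bakshi} A. Bakshi, A. Liu, A. Moitra, and E. Tang, \emph{Structure learning of Hamiltonians from real-time evolution}, FOCS (2024).
\bibitem{arad} I. Arad, Z. Chen, N. Guo, P. Rebentrost, and Z. Yu, \emph{Near-optimal learning of local Lindbladians}, arXiv:2606.20535.
\bibitem{lewis} L. Lewis, E. Tang, and J. Wright, \emph{Learning the structure of open quantum systems}, arXiv:2606.30358.
\bibitem{white} G. A. L. White, F. A. Pollock, L. C. L. Hollenberg, K. Modi, and C. D. Hill, PRX Quantum \textbf{3}, 020344 (2022).
\bibitem{alvarez} G. A. \'Alvarez and D. Suter, Phys. Rev. Lett. \textbf{107}, 230501 (2011).
\bibitem{pazsilva} G. A. Paz-Silva, L. M. Norris, and L. Viola, Phys. Rev. A \textbf{95}, 022121 (2017).
\bibitem{laraoui} A. Laraoui \emph{et al.}, Nat. Commun. \textbf{4}, 1651 (2013).
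\bibitem{wang} P. Wang, C. Chen, X. Peng, J. Wrachtrup, and R.-B. Liu, Phys. Rev. Lett. \textbf{123}, 050603 (2019).
\bibitem{jin} Y.-D. Jin, Z.-F. Ye, and W.-L. Ma, \emph{Resource-efficient noise spectroscopy for generic quantum dephasing environments}, arXiv:2601.18290.
\bibitem{mect} J. A. Monta\~n\`a-L\'opez, A. Elben, J. Choi, and R. Trivedi, \emph{Efficiently learning non-Markovian noise in many-body quantum simulators}, arXiv:2511.16772 (November 2025; revised December 2026).
\bibitem{tamascelli} D. Tamascelli, A. Smirne, S. F. Huelga, and M. B. Plenio, Phys. Rev. Lett. \textbf{120}, 030402 (2018).
\bibitem{hkp} H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{helsen} J. Helsen, X. Xue, L. M. K. Vandersypen, and S. Wehner, npj Quantum Inf. \textbf{5}, 71 (2019).
\bibitem{viola} L. Viola and E. Knill, Phys. Rev. Lett. \textbf{94}, 060502 (2005).
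\bibitem{huang} H.-Y. Huang, Y. Tong, D. Fang, and Y. Su, Phys. Rev. Lett. \textbf{130}, 200403 (2023).
\bibitem{trefethen} L. N. Trefethen, \emph{Approximation Theory and Approximation Practice} (SIAM, 2013).
\bibitem{yu} X.-H. Yu, M. Rudner, and R. Trivedi, \emph{Light-cones in many-body open quantum systems with memory}, arXiv:2410.15481.
\bibitem{ng} S. Ng \emph{et al.}, \emph{Spectrum analysis with quantum dynamical systems}, Phys. Rev. A \textbf{93}, 042121 (2016).
\end{thebibliography}

\appendix

\section{Series expansion and error analysis}\label{app:series}

\subsection{Normal ordering of nested commutators}

The reduced dynamics depends on the environment only through its correlation functions, so we may choose a convenient representation. The kernel $K_{ab}(t-t')$ is positive semidefinite, and is therefore the Gram matrix of vectors indexed by $(a,t)$ in some Hilbert space. On the bosonic Fock space over it, let $A_a^-(t)$ and $A_a^+(t)$ be the corresponding annihilation and creation operators. Then
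\[
[A_a^-(t),A_b^+(t')]=K_{ab}(t-t').
\]
We take $A_a=A_a^-+A_a^+$ and let $\gamma_E$ be the vacuum $\Omega$. This reproduces all correlation functions.

For fixed $N$, the operator $H(t)$ changes the particle number by at most one and has norm $O(N\sqrt{p+1})$ on the $p$-particle sector. Consider the vectors whose $p$-particle components decay faster than every exponential in $p$. On them, all Dyson series converge absolutely at all times, also after weighting by any exponential of the particle number. This domain is preserved by the propagators, the gates and the operators $A^\pm$. All operator identities below are understood on it.

The following count extends the usual factorial bound on nested commutators of local generators (see, e.g., Ref.~\cite{arad}). Contractions with the environment do not increase its order of growth.

\begin{lemma}\label{lem:count}
Assume (A1). Let $O$ be a Pauli string of weight at most $k+2$, let $t_1\ge\dots\ge t_n$, and put $\mathcal L_j=i[H(t_j),\cdot\,]$. Then $\mathcal L_n\cdots\mathcal L_1(O)$ is a sum of at most $\Gamma^nn!$ terms
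\begin{equation}\label{eq:term}
\zeta\,\prod_i\lambda_{a_i}\prod_{(i,j)}K^{\#}_{a_ia_j}(t_i-t_j)\;P\otimes F .
\end{equation}
Here $|\zeta|=1$, $a_i\in\mathcal P$, each pair has $i<j$, and $K^\#$ is $K$ or $K^*$. The string $P$ is proportional to $P_{a_n}\cdots P_{a_1}O$, and $F$ is a normally ordered product of operators $A^\pm_{a_i}(t_i)$. Each index $1,\dots,n$ occurs in exactly one factor $\lambda$, $K^\#$ or $A^\pm$.

The same holds if the terms of each $H(t_j)$ are multiplied by signs. Apart from the formula for $P$, it also holds if $\mathcal M$ is inserted anywhere in the product.
\end{lemma}

\begin{proof}
We use the identity
\begin{equation}\label{eq:rule}
[P_a\otimes(\lambda_a+A_a),P\otimes F]=[P_a,P]\otimes(\lambda_aF+A_a^+F+FA_a^-)+P_aP\otimes[A_a^-,F]-PP_a\otimes[F,A_a^+].
\end{equation}
Before step $j$, the string $P$ has weight at most $(k+2)j$, and $F$ has at most $j-1$ factors. The commutator $[P_a,P]$ is nonzero for at most $\dd(k+2)j$ labels $a$, and it then equals $2P_aP$. Counting the factor $2$ as two terms, the first part of Eq.~\eqref{eq:rule} produces at most $6\dd(k+2)j$ terms.

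The other two parts replace one factor of $F$ by a kernel and leave the rest normally ordered. For each factor, at most $s$ labels $a$ give a nonzero kernel. Step $j$ therefore multiplies the number of terms by at most $\Gamma j$. Signs change only $\zeta$. The map $\mathcal M$ either deletes a term or replaces $P$ by a string of the same weight.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:signal}}

Expand both evolutions in Eq.~\eqref{eq:signal}. At total order $n$, parametrize the times by the simplex $\Sigma_n=\{1\ge v_1\ge\dots\ge v_n\ge0\}$, with $t_i=uv_i$ for $v_i\le1/2$ and $t_i=t+uv_i$ otherwise. The map $\mathcal M$ is inserted between the two groups of times. Only terms with $F=\Id$ have a nonzero vacuum expectation, so
\begin{equation}\label{eq:order}
B^{[n]}(u)=u^n\int_{\Sigma_n}dv\sum_{\rm terms}\zeta\prod_i\lambda_{a_i}\prod_{(i,j)}K^\#_{a_ia_j}\big(t_{ij}+u(v_i-v_j)\big),\qquad t_{ij}\in\{0,t\}.
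\end{equation}
The list of terms depends on $v$ only through the number of coordinates above $1/2$, and it has at most $\Gamma^nn!$ entries.

By (A2), each kernel factor is a power series in $u$ with $\|\cdot\|_r\le g^2/(1-gr)\le(2g)^2$. This norm is submultiplicative and $\Sigma_n$ has volume $1/n!$. Hence $\|B^{[n]}\|_r\le(2g\Gamma r)^n=2^{-n}$.

Since $G^\dagger P_OG\propto Q\tilde P_a$, a term survives $\mathcal M$ only if the product of its strings from $U_2$ is proportional to $P_a$. Thus $B^{[0]}=0$ and $\|B\|_r\le1$. For $B_a$, the only first-order term has the label $a$ and comes from $U_2$. By Eq.~\eqref{eq:PO} it equals $2\lambda_a\cdot u/2$.

For $B_{ab}^{\rm Re}$ and $B_{ab}^{\rm Im}$, the trace with $P_I\propto P_bQ$ also forces the product of the strings from $U_1$ to be proportional to $P_b$. There is then no first-order term. At second order, the only possibility is the label $a$ from $U_2$ and the label $b$ from $U_1$. Write $\mathcal K=\lambda_a\lambda_b+K_{ab}(t_1-t_2)$. By Eq.~\eqref{eq:PO}, the vacuum expectation of the integrand is
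\[
2i\big(P_bQ\,\mathcal K^*-QP_b\,\mathcal K\big)=
\begin{cases}
4\operatorname{Re}\mathcal K\;\,iP_bQ&\text{if $Q$ and $P_b$ anticommute,}\\
4\operatorname{Im}\mathcal K\;\,P_bQ&\text{if they commute.}
\end{cases}
\]
Taking the normalized trace with $P_I$ and shifting $t_1$ by $t$ gives Eq.~\eqref{eq:second}. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

For $m=0$ the difference is at most $2ge_{-1}\le De_{-1}$. Let $m\ge1$. Define $f_{ab,m}$ as the coefficient of $u^{m+2}$ in $\sum_{n\ge3}B_{ab}^{[n]}$, where Eq.~\eqref{eq:rule} is applied formally with all candidate strings and pairs. A term of order $n$ that contains an $x$ of order $j$ has degree at least $n+j$ in $u$, so only $j\le m-1$ occurs. At admissible arguments, every term that uses a string or a pair absent from the true model vanishes. The count of Lemma~\ref{lem:count} therefore applies to both arguments of $f_{ab,m}$.

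In each term of Eq.~\eqref{eq:order}, replace the true factors by the estimated ones, one at a time. There are at most $n$ factors. Together with the prefactor $u^n$, those not being replaced have $\|\cdot\|_r\le(2gr)^n$.

Suppose first that the replaced factor is a kernel. Its error at order $j$ changes the coefficient of $u^{m+2}$ in the integrand by at most
\[
\frac{e_j}{w_j}\,(v_1-v_n)^j\,r^{-(m+2-j)}(2gr)^n .
\]
The quantity $n!\int_{\Sigma_n}(v_1-v_n)^jdv$ is the $j$th moment of the range of $n$ independent uniform points in $[0,1]$. Bounding the maximum over pairs of points by the sum over pairs gives
\[
n!\int_{\Sigma_n}(v_1-v_n)^j\,dv\le\binom n2\frac{2}{(j+1)(j+2)}\le\frac{n^2}2w_j .
\]
This cancels the factor $1/w_j$. We now sum over the two real signals, the orders, the terms and the factors. The errors of order $j$ contribute at most
\[
\sum_{n\ge1}n^3(2g\Gamma r)^n\,r^{-(m+2-j)}e_j=26\,r^{-(m+2-j)}e_j\le D^{m-j}e_j ,
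\]
where we used $m-j\ge1$. In the same way, the replaced factors $\lambda$ contribute at most $\sum_n2n2^{-n}r^{-m-2}e_{-1}=4r^{-m-2}e_{-1}\le D^{m+1}e_{-1}$.

To evaluate the offset, apply Eq.~\eqref{eq:rule} using only the strings and pairs that occur in some nonzero estimate. They belong to the true model, so there are at most $\Gamma^nn!$ terms for each $n\le m+2$ and each position of $\mathcal M$. For each term, the coefficient of $u^{m+2}$ is a polynomial of degree at most $m$ in $n$ variables, which must be integrated over a product of two simplices. Expanding it in monomials and integrating one variable at a time takes $C^{m+1}$ operations. \qed

\section{Error of the pause}\label{app:pause}

Call a unit vector \emph{reachable} if it is obtained from a system vector tensored with $\Omega$ by evolving under $H$ from time $0$ to some time $t_*$, with finitely many system unitaries inserted. We first bound the field operators on such vectors. The idea of working in a class of states that is closed under the dynamics and the field operators is taken from Ref.~\cite{yu}.

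We have $[A_a^-(t_0),H(t')]=\sum_bK_{ab}(t_0-t')P_b$. The operator $A_a^-(t_0)$ commutes with system unitaries and annihilates $\Omega$. For reachable $\psi$, Duhamel's formula therefore gives
\[
A_a^-(t_0)\psi=-i\sum_b\int_0^{t_*}K_{ab}(t_0-t')\,\psi_{b,t'}\,dt',
\]
where $\psi_{b,t'}$ is the reachable vector with an extra gate $P_b$ at time $t'$. By (A3) and induction, a product of $p$ annihilation operators maps $\psi$ to a vector of norm at most $g^p$. Letting the creation operators act to the left, we obtain
\[
|\langle\psi|P\otimes F|\psi\rangle|\le g^p
\]
for every normally ordered $F$ with $p$ factors. Each term in Eq.~\eqref{eq:term} thus has expectation at most $g^n$ in modulus, and
\begin{equation}\label{eq:reach}
|\langle\psi|\mathcal L_n\cdots\mathcal L_1(O)|\psi\rangle|\le(\Gamma g)^nn! .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:pause}]
Fix $\phi$ and $W$, and put $Y=U_2^\dagger P_OU_2$. Let $\psi_0$ be the joint vector just after $W$, and let $\psi_j$ be the vector after slot $j$. The final expectation of $P_O$ is $\langle Y\rangle_{\psi_0}$ for the ideal pause and $\mathbb E\langle Y\rangle_{\psi_J}$ for the decoupled one.

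Slot $j$ implements the evolution under $H_j(t')=R_jH(t')R_j$, which is $H(t')$ with a sign of mean zero on each term. Let $\psi(t'')$ be the vector during this evolution. It is reachable. Integrating the Heisenberg equation twice over the slot gives
\[
\langle Y\rangle_{\psi_j}-\langle Y\rangle_{\psi_{j-1}}=\int dt'\,\big\langle i[H_j(t'),Y]\big\rangle_{\psi_{j-1}}-\iint_{t''\le t'}dt'\,dt''\,\big\langle[H_j(t''),[H_j(t'),Y]]\big\rangle_{\psi(t'')}.
\]
The first term has mean zero, because $\psi_{j-1}$ is independent of $R_j$. In the second term, expand $Y$ in its Dyson series and apply Eq.~\eqref{eq:reach} with $n+2$ commutators. Since $\Gamma gu/2\le1/2$, the integrand has modulus at most
\[
\sum_{n\ge0}\frac{(u/2)^n}{n!}(\Gamma g)^{n+2}(n+2)!\le\Gamma^2g^2\sum_{n\ge0}\frac{(n+1)(n+2)}{2^n}=16\Gamma^2g^2 .
\]
Each slot therefore changes the mean by at most $8\Gamma^2g^2(t/J)^2$. We sum over the $J$ slots and average over $\phi$ and $R$, using $\mathbb E\,3^{|P_I|}|\langle\phi|P_I|\phi\rangle|=1$.
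\end{proof}

\section{Lower bounds}\label{app:lower}

We use classical noise, $H(t)=\sum_{i=1}^N\alpha_i(t)\sigma_i^z$, with independent centered stationary Gaussian processes $\alpha_i$. This model satisfies (A1) with $k=\dd=s=1$. We give the learner the complete noise trajectories of every run, which can only help. Related reductions appear in spectrum estimation \cite{ng} and in Lindbladian learning \cite{arad}.

\subsection{Reduction to two kernels}

\begin{lemma}\label{lem:kl}
Let $K_0(t)=e^{-|t|}$. Let $\Delta$ be a real even $C^2$ function with $\Delta,\Delta',\Delta''$ integrable, $\Delta(0)=0$ and $\int_{\mathbb R}|\Delta-\Delta''|\le1$. Then $K_1=K_0+\Delta$ is a covariance. For $T\ge1$, the corresponding Gaussian laws $\mu_0,\mu_1$ of paths on $[0,T]$ have relative entropy
\[
\mathrm{KL}(\mu_1\|\mu_0)\le2T\int_0^T\big(\Delta^2+\Delta'^2+\Delta''^2\big)\,dt .
\]
\end{lemma}

\begin{proof}
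The Fourier transforms satisfy $|\hat\Delta(\omega)|\le1/(1+\omega^2)=\hat K_0(\omega)/2$. Hence both $K_1$ and $K_1-K_0/2$ are covariances. For $z\in\mathbb R$ and smooth $f$, consider
\[
z\,\alpha(0)+2^{-1/2}\int_0^Tf(t)\,(d\alpha+\alpha\,dt),
\]
defined through integration by parts. Under $\mu_0$, $\alpha$ is an Ornstein--Uhlenbeck process. So $\alpha(0)$ is standard normal, and $2^{-1/2}(d\alpha+\alpha\,dt)$ is white noise independent of it. The covariance of the displayed variables is therefore the identity on $\mathbb R\oplus L^2[0,T]$.

Under $\mu_1$ the covariance is $\Id+E$. The operator $E$ has the scalar block $\Delta(0)=0$, the off-diagonal block $(\Delta+\Delta')(t)/\sqrt2$, and the integral kernel $(\Delta-\Delta'')(t-t')/2$. It satisfies $E\ge-1/2$, because $K_1-K_0/2$ is a covariance. Its Hilbert--Schmidt norm obeys
\[
\|E\|_2^2\le\int_0^T(\Delta+\Delta')^2dt+\frac T2\int_0^T(\Delta-\Delta'')^2dt\le3T\int_0^T\big(\Delta^2+\Delta'^2+\Delta''^2\big)dt .
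\]
Choose an orthonormal basis with smooth components $f$, and let $E_n$ be the compression of $E$ to its first $n$ vectors. The first $n$ coordinates have relative entropy $\frac12\tr[E_n-\log(\Id+E_n)]$. This is at most $\frac12\|E\|_2^2$, since $x-\log(1+x)\le x^2$ for $x\ge-1/2$. The coordinates determine the path, so these relative entropies increase to $\mathrm{KL}(\mu_1\|\mu_0)$.
\end{proof}

Suppose now that $|\Delta^{(M)}(0)|=3\epsilon$. Under hypothesis $0$, all qubits have the kernel $K_0$. Under hypothesis $i\in\{1,\dots,N\}$, qubit $i$ has the kernel $K_1$ instead. Let $p_i$ be the law of the learner's output under hypothesis $i$, and let $S_i$ be the set of outputs that are $\epsilon$-accurate for it.

The sets $S_0,\dots,S_N$ are disjoint, and $p_i(S_i)\ge1-\delta$. Hence $p_0(S_i)\le\delta/N$ for some $i\ge1$. Given the trajectories of all runs on $[0,T]$, the law of the output does not depend on the hypothesis. The data-processing inequality then yields
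\begin{equation}\label{eq:fano}
N_S\,\mathrm{KL}(\mu_1\|\mu_0)\ge\mathrm{KL}(p_i\|p_0)\ge(1-\delta)\log\frac N\delta-\log2\ge\frac14\log\frac N\delta .
\end{equation}
It remains to choose $\Delta$.

\subsection{Proof of Proposition~\ref{prop:lower}(a)}

For an integer $d\ge M$, put
\[
\varphi(t)=e^{-t}(1-e^{-t})^2\,\mathsf T_d(2e^{-t}-1),\qquad \Delta(t)=\theta\varphi(|t|),\qquad \theta=\frac{3\epsilon}{|\varphi^{(M)}(0)|}.
\]
Since $\varphi(0)=\varphi'(0)=0$, the function $\Delta$ is $C^2$. We need three estimates.

First, $\varphi(t)=e^{-t}p(e^{-t})$ for a polynomial $p$ of degree $d+2$ that is bounded by $1$ on $[0,1]$. Markov's inequality gives $|p'|\le2(d+2)^2$ and $|p''|\le4(d+2)^4$ there. Hence $|\varphi|,|\varphi'|,|\varphi''|\le C_1d^4e^{-t}$ for $t\ge0$, with an absolute constant $C_1$.

Second, the Chebyshev recurrence gives $|\mathsf T_d(w)|\le(2|w|+1)^d$, so $|\varphi(z)|\le38\cdot14^d$ for $\operatorname{Re}z\ge-1$. By Cauchy's estimate, $|\varphi^{(m)}(t)|\le38\cdot14^d\,m!$ for $t\ge0$.

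Third, the Taylor series of $\varphi(-t)=e^t(e^t-1)^2\,\mathsf T_d(1+2(e^t-1))$ dominates that of $t^2\,\mathsf T_d(1+2t)$ coefficient by coefficient. By Eq.~\eqref{eq:beta},
\begin{equation}\label{eq:theta}
|\varphi^{(M)}(0)|\ge M!\,\beta_{d,M-2}\ge\frac{M!}2\Big(\frac dM\Big)^{2M-4},\qquad\text{so}\qquad\theta\le\frac{6\epsilon}{M!}\Big(\frac dM\Big)^{4-2M}.
\end{equation}

By the first two estimates, there is an absolute constant $C_2>1$ such that $\theta\le C_2^{-d}$ implies
\[
\int_{\mathbb R}|\Delta-\Delta''|\le1,\qquad |K_1^{(m)}(t)|\le2\,m!\quad(t\ge0),\qquad \int_{\mathbb R}|K_1|\le3 .
\]
In that case Lemma~\ref{lem:kl} applies, and all hypotheses satisfy (A2) and (A3) with $g=3$. Choose
\[
\epsilon_0=\frac{e^{-C_2}}6,\qquad d=\Big\lfloor\frac{\log(M!/(6\epsilon))}{\log C_2}\Big\rfloor .
\]
Since $C_2^M/M!\le e^{C_2}$, we have $d\ge M$. Equation~\eqref{eq:theta} then gives $\theta\le6\epsilon/M!\le C_2^{-d}$, as required. Moreover $d/M=\Theta(\ell)$, with absolute constants. Lemma~\ref{lem:kl} gives
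\[
\mathrm{KL}(\mu_1\|\mu_0)\le3C_1^2\,Td^8\theta^2\le108\,C_1^2\,\frac{TM^8\epsilon^2}{(M!)^2}\Big(\frac dM\Big)^{16-4M},
\]
and Eq.~\eqref{eq:fano} proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:lower}(b)}

Let $\pi_j(t)=t^je^{-t}/j!$, with $\pi_j=0$ for $j<0$. On $[0,\infty)$ we have $0\le\pi_j\le1$, $\int\pi_j\le1$ and $\pi_j'=\pi_{j-1}-\pi_j$. Take $\Delta(t)=3\epsilon\,\pi_M(|t|)$. It is $C^2$, and $\Delta^{(M)}(0)=3\epsilon$.

Since $\pi_M-\pi_M''=2\pi_{M-1}-\pi_{M-2}$, we have $\int_{\mathbb R}|\Delta-\Delta''|\le18\epsilon\le1$. Also $|K_1^{(m)}(t)|\le1+3\epsilon\,2^m$ for $t\ge0$, and $\int_{\mathbb R}|K_1|\le3$. Thus (A2$'$) and (A3) hold with $g=3$.

For $0\le t\le T$ and $M-2\le j\le M$, we have $\pi_j(t)\le M^2T^M/M!\le M^2(eT/M)^M$. So $|\Delta|$, $|\Delta'|$ and $|\Delta''|$ are at most $12\epsilon M^2(eT/M)^M$ on $[0,T]$. As $T\le M$, Lemma~\ref{lem:kl} gives
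\[
\mathrm{KL}(\mu_1\|\mu_0)\le864\,\epsilon^2M^6\Big(\frac{eT}M\Big)^{2M},
\]
and Eq.~\eqref{eq:fano} proves the claim. \qed

\end{document}
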